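# Logarithmically Many Circuits per Cut Describe the First Chvátal Closure of the PESP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first Chvátal closure of the Periodic Event Scheduling Problem (PESP) with period time $T$, in the pure integer formulation without explicit bounds on the variables. Cycle inequalities and reversed-arc cuts, which belong to this closure, are supported on one circuit of the constraint graph. We ask how many circuits a single cut may need.

The answer does not depend on the size of the network. Cuts whose support has cyclomatic number at most $1+4\log_2 T$ describe the closure, and cyclomatic number $(1-o(1))\log_2 T$ can be necessary already on two events. As a consequence, on $n$ events one can optimize over the closure in time $(nT)^{O(\log T)}$ times a polynomial in the input size. This is polynomial for every fixed period time.

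In contrast, deciding whether the closure is empty is W[1]-hard with respect to $T$, so it has no pseudo-polynomial algorithm unless FPT = W[1]. Moreover, the exponent $O(\log T)$ cannot be lowered to $O((\log T)^{1-\varepsilon})$ unless 3-SAT with $c$ clauses is solvable in time $2^{O(c^{1-\varepsilon/3})}$.

## 1 Introduction

Periodic timetables for public transport are commonly modeled by the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich [23]. The LP relaxation of its integer program is very weak, so dual bounds depend on cutting planes.

Liebchen and Swarat [14] began the study of the Chvátal closures of this integer program. In the first closure they exhibit two classes of inequalities: the cycle inequalities of Odijk [21], and their own reversed-arc cuts. The latter involve the event times, like the earlier chain cutting planes of T. Lindner [17]. Both classes are supported on a single circuit. Liebchen and Swarat also state that circuits suffice for the first-closure cuts that involve no event time. For the closure as a whole, they rely on the general method of Fischetti and Lodi [8], which solves an auxiliary mixed-integer program to find a cut. This leaves a natural question.

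> How many circuits does a cut of the first Chvátal closure need, and how hard is it to find such a cut?

Later work has treated the event times as continuous. Cycle and change-cycle inequalities can be separated in pseudo-polynomial time [1], and so can the more general flip inequalities [15]. N. Lindner and Masing [16] proved that the flip inequalities describe the split closure of the mixed-integer formulation, and that the cycle inequalities describe its Chvátal closure. They explicitly set the pure integer formulation aside.

General theory offers little help. Membership in the first closure [5] and its emptiness [3] are hard for general polyhedra, and separation is NP-hard even if all multipliers are $0$ or $\frac12$ [2]. We are not aware of an earlier algorithm for the first closure of the pure integer PESP that is polynomial for every fixed $T$.

In Section 2 we write the cuts of the first closure as flows modulo $T$. In Section 3 we prove that supports of cyclomatic number at most $1+4\log_2T$ suffice. In Section 4 we show that this is tight up to the constant factor, already on two events. Section 5 turns the upper bound into a separation algorithm, which is polynomial for fixed $T$ and quasi-polynomial when $T$ is written in unary.

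Finally, in Section 6 we consider the test that Liebchen and Swarat apply to their wheel instances, namely whether the first closure is empty. We show that it has no pseudo-polynomial algorithm unless FPT = W[1]. Under this assumption, the first Chvátal closure of the pure integer formulation is thus harder than the split closure of the mixed-integer one.

## 2 An IP for PESP and Its First Closure

An instance $I$ consists of a loopless digraph $D=(V,A)$, possibly with parallel arcs, an integer period time $T\ge2$, and integer bounds $\ell\le u$ on the arcs. We write $n=|V|$, and $|I|$ for the encoding length. The *span* of an arc $a$ is $u_a-\ell_a$. Given event times $\pi$ and periodical offsets $p$, the *tension* of $a=(i,j)$ is
$$x_a=\pi_j-\pi_i+Tp_a .$$
The task is to minimize a linear function of $x$ over the integer points of
$$P=\{(\pi,p)\in\mathbb R^V\times\mathbb R^A \mid \ell\le x\le u\}. \tag{1}$$
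As in [14], all variables are integer and carry no explicit bounds. The *first Chvátal closure* $P^{(1)}$ consists of the points that satisfy $c^{\mathsf T}(\pi,p)\le\lfloor\max_P c^{\mathsf T}(\pi,p)\rfloor$ for every integer vector $c$ for which the maximum is finite.

Call $f\in\mathbb Z^A$ a *flow modulo $T$* if inflow and outflow are congruent modulo $T$ at every event. Call it *reduced* if $|f_a|\le T-1$ for all $a$. Let $[\,\cdot\,]_T$ denote the remainder in $\{0,\dots,T-1\}$. For $f\in\mathbb Z^A$ put
$$b(f)=\sum_{f_a>0}f_au_a+\sum_{f_a<0}f_a\ell_a,\qquad r(f)=[b(f)]_T,\qquad s(f,x)=b(f)-f^{\mathsf T}x .$$
Thus $b(f)$ is the maximum of $f^{\mathsf T}x$ over the box $\ell\le x\le u$. The *slack* $s(f,x)$ is the sum of the terms $|f_a|(u_a-x_a)$ for $f_a>0$ and $|f_a|(x_a-\ell_a)$ for $f_a<0$. The *flow cut* of a flow $f$ modulo $T$ is
$$f^{\mathsf T}x\le T\left\lfloor \frac{b(f)}{T}\right\rfloor,\qquad\text{or equivalently}\qquad s(f,x)\ge r(f). \tag{2}$$

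The incidence vector of an oriented circuit yields a cycle inequality. Adding $T$ on one of its backward arcs yields a reversed-arc cut. The next lemma formalizes an observation from the proof of [14, Theorem 8], namely that all relevant multipliers are multiples of $\frac1T$.

**Lemma 1.** *A point of $P$ lies in $P^{(1)}$ if and only if it satisfies the flow cuts of all reduced flows modulo $T$.*

*Proof.* A linear form is bounded above on $P$ if and only if it equals $\frac1Tf^{\mathsf T}x$ for some $f\in\mathbb R^A$, and then its maximum is $b(f)/T$. The coefficient of $p_a$ in this form is $f_a$. The coefficient of $\pi_i$ is the net inflow at $i$ divided by $T$. So the form is integer exactly if $f$ is a flow modulo $T$.

If $|f_a|\ge T$, move $f_a$ by $T$ towards zero. This preserves $r(f)$ and does not increase $s(f,x)$. Hence reduced flows suffice. □

Membership in $P^{(1)}$ therefore depends only on the tensions, and we also write $x\in P^{(1)}$. Notice that a violated flow cut always has $s(f,x)<T$.

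We measure a cut by the *cyclomatic number* of its support. For a connected support, this is the number of arcs minus the number of incident events plus one, that is, the number of linearly independent circuits.

## 3 An Upper Bound on the Number of Circuits

We will shrink the support of a violated cut by adding a circulation that does not change $r(f)$. Such a circulation is found by the pigeonhole principle, in the spirit of Gomory's irreducibility argument [9] and of Eisenbrand and Shmonin [6].

The difficulty is that we need an integer circulation with entries in $\{0,\pm1\}$. The support may have only few arc-disjoint circuits, so it is not enough to combine these. We count circulations instead, with the help of two known theorems.

**Theorem 1 ([24]).** *Every bridgeless graph has an orientation that carries a circulation with all values in $\{1,\dots,5\}$.*

For $0\le t\le1$ let $\psi(t)=(1-t)\ln(1-t)-t\ln t$, where $0\ln0=0$. The following is the 0/1 case of Gurvits' Bethe bound for the permanent, which builds on an inequality of Schrijver [22].

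**Theorem 2 ([11]).** *Let $J$ be a square 0/1 matrix, and let $Y$ be a doubly stochastic matrix that vanishes wherever $J$ does. Then $\ln\operatorname{per}J\ge\sum_{v,w}\psi(Y_{vw})$.*

**Lemma 2.** *Every connected bridgeless loopless multigraph $S$ of cyclomatic number $\nu\ge1$ has an orientation with at least $2^{(\nu-1)/4}$ circulations with values in $\{0,1\}$.*

*Proof.* We first make a standard reduction to small degrees. We construct a connected bridgeless graph $S'$ with degrees two and three, and a forest $F$ in it, such that $S'/F=S$.

Take an ear decomposition of $S$, closed ears being allowed, and start with its initial circuit. Each vertex $v$ of the current part of $S$ corresponds to a tree of $F$. To attach one end of a new ear at $v$, pick an edge outside $F$ with an end $w$ in this tree. Subdivide it by a new vertex $w'$, put $ww'$ into $F$, and attach the ear at $w'$. Use a second new vertex for the other end of the ear. When all ears are attached, subdivide every edge and extend $F$ accordingly, so that $S'$ is simple.

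The graph $S'$ has cyclomatic number $\nu$, and hence $2(\nu-1)$ vertices of degree three. Since $F$ is a forest, distinct circulations of $S'$ restrict to distinct circulations of $S$. So it suffices to prove the lemma for $S'$.

Orient $S'$ and choose a circulation $\varphi$ as in Theorem 1. Every vertex $v$ has exactly one entering or exactly one leaving arc, so its total inflow $t_v$ is at most five. Define
$$Y_{vw}=\frac{\varphi_{(v,w)}}6\quad\text{for each arc }(v,w),\qquad Y_{vv}=1-\frac{t_v}6,$$
and let all other entries be zero. Then $Y$ is doubly stochastic. Its support $J$ is the adjacency matrix plus the identity. Every permutation counted by $\operatorname{per}J$ gives a union of vertex-disjoint directed circuits, and distinct permutations give distinct 0/1 circulations.

Every row and every column of $Y$ has two or three nonzero entries. Exactly $2(\nu-1)$ of these lines have three, one for each vertex of degree three. On a line with two entries, $\psi$ sums to $\psi(t)+\psi(1-t)=0$. On a line with three entries, the sum is one of
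$$2\psi(\tfrac16)+\psi(\tfrac23)>0.197,\qquad \psi(\tfrac16)+\psi(\tfrac13)+\psi(\tfrac12)>0.242,\qquad 3\psi(\tfrac13)>0.287 .$$
Each entry lies on two lines, so Theorem 2 gives $\ln\operatorname{per}J\ge0.197(\nu-1)\ge\frac{\nu-1}4\ln2$. □

**Theorem 3.** *If a point of $P$ is not in $P^{(1)}$, then it violates the flow cut of a reduced flow whose support is connected, is bridgeless, and has cyclomatic number at most $1+4\log_2T$.*

*Proof.* Let $x$ be the tension vector of the point. Among the reduced flows with $s(f,x)<r(f)$, choose one with inclusion-minimal support $S$.

Suppose that $S$ is disconnected. Then $f=f'+f''$ for two flows modulo $T$ with smaller, disjoint supports. We have $s(f,x)=s(f',x)+s(f'',x)$ and $r(f)\le r(f')+r(f'')$. So one of the two is violated, a contradiction.

If $a$ were a bridge of $S$, summing the flow conditions over one side would give $f_a\equiv0 \pmod T$. This is impossible because $0<|f_a|<T$.

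Now suppose that the cyclomatic number $\nu$ of $S$ exceeds $1+4\log_2T$. On $S$, put $\beta_a=u_a$ if $f_a>0$, and $\beta_a=\ell_a$ otherwise. Lemma 2 provides more than $T$ circulations on $S$ whose pairwise differences have entries in $\{0,\pm1\}$. Two of them have the same product with $\beta$ modulo $T$. Their difference is a nonzero circulation $\delta$ on $S$ with
$$\delta_a\in\{0,\pm1\}\qquad\text{and}\qquad\beta^{\mathsf T}\delta\equiv0\pmod T .$$
Replacing $\delta$ by $-\delta$ if necessary, assume that $\sum_{a\in S}\delta_a(\beta_a-x_a)\le0$.

Let $t$ be the smallest positive integer for which $g=f+t\delta$ has an entry in $\{0,\pm T\}$ on $S$. No entry of $g$ has the sign opposite to that of $f$, so $b(g)=\beta^{\mathsf T}g$. Consequently $r(g)=r(f)$ and $s(g,x)\le s(f,x)$. Replace the entries $\pm T$ of $g$ by zero, as in Lemma 1. The result is a violated reduced flow whose support is a proper subset of $S$, a contradiction. □

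## 4 A Lower Bound on Two Events

The number $r(f)\le T-1$ acts as a budget. To force many circuits into one cut, we let this budget be filled best by taking one copy each of many different weights. The same weights will be used in Section 6.

Let $k\ge2$ and $T>k^32^k$, and define
$$q=\left\lfloor\frac{T-1}k\right\rfloor,\qquad B=kq,\qquad \alpha_i=q-2^k+1+k2^{i-1}\quad(i=1,\dots,k). \tag{3}$$
These are positive integers, and $\alpha_1+\dots+\alpha_k=B\le T-1$.

**Lemma 3.** *Let $z\in\mathbb Z^k_{\ge0}$ satisfy $\sum_iz_i\alpha_i\le T-1$. Then $\sum_iz_i\le k$ and $\sum_iz_i\alpha_i\le B$. Equality holds in the latter only if $z$ is the all-one vector.*

*Proof.* We have $q\ge k^22^k$. Any $k+1$ weights sum to more than $(k+1)(q-2^k)\ge kq+k\ge T$. Any $k-1$ or fewer weights sum to at most $(k-1)(q+k2^{k-1})<B$.

Exactly $k$ weights sum to
$$B+k\Big(\sum_iz_i2^{i-1}-(2^k-1)\Big).$$
This is a multiple of $k$ below $T$, and hence at most $B$. Equality means that $k$ powers of two sum to $2^k-1$. As this number is not a sum of fewer than $k$ powers of two, no two of them are equal. Thus $z$ is the all-one vector. □

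**Theorem 4.** *Let $k\ge2$ and $T>k^32^k$. There are an instance with two events and $k+1$ parallel arcs of span $T-1$, and a point of $P$, that violates the flow cut of exactly one reduced flow. The support of this flow has cyclomatic number $k$.*

*Proof.* Put $\alpha_0=0$. For $i=0,\dots,k$, give arc $i$ the bounds $[\alpha_i-T+1,\ \alpha_i]$. With $\varepsilon=\frac1{2T}$, consider the tensions
$$x_0=-\varepsilon\,\frac{B-1}{T-k},\qquad x_i=\varepsilon\alpha_i\quad(i\ge1).$$
They respect the bounds, and $\|x\|_1<1$. A vector $f$ is a flow modulo $T$ if and only if $\sum_if_i\equiv0 \pmod T$. Writing $\Lambda=\sum_i\alpha_if_i$, we have
$$b(f)=\Lambda+(T-1)\sum_i\max\{-f_i,0\}.$$
Since $\ell\le0\le u$, every arc contributes a nonnegative amount to $b(f)$. An arc $i\ge1$ with $f_i\ne0$ contributes a positive amount.

Let $f$ be reduced and violated. Since $f^{\mathsf T}x<T$, inequality (2) gives $b(f)\le T-1$ and $f^{\mathsf T}x>0$. If $f_0<0$, then arc $0$ contributes at least $T-1$. All other entries then vanish, which contradicts the flow condition. So $f_0\ge0$, and $f^{\mathsf T}x>0$ implies $\Lambda>0$. Now $b(f)\le T-1$ shows that $f$ has no negative entry.

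By Lemma 3, $j=f_1+\dots+f_k$ lies between $1$ and $k$. Hence $f_0=T-j\ge T-k$, and
$$0<f^{\mathsf T}x\le\varepsilon(\Lambda-B+1).$$
Lemma 3 now forces $f=(T-k,1,\dots,1)$. This flow is indeed violated, because $b(f)=B<T$ and $f^{\mathsf T}x=\varepsilon$. □

Reducing a flow never enlarges its support. Taking the largest admissible $k$ therefore gives the following.

**Corollary 1.** *Let $\nu(T)$ be the smallest number such that, on every instance with period time $T$, the bounds and the flow cuts of cyclomatic number at most $\nu(T)$ describe $P^{(1)}$. Then*
$$\log_2T-3\log_2\log_2T-O(1)\ \le\ \nu(T)\ \le\ 1+4\log_2T .$$

## 5 Separating the First Chvátal Closure

The support in Theorem 3 may have many arcs, but it has few branching events. We guess these and connect them by shortest walks. A similar scheme is known for directed Steiner networks with few terminals [7]. As in the separation of cycle and flip inequalities [1, 15], the walks keep track of a residue modulo $T$.

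**Theorem 5.** *Separating a rational point from $P^{(1)}$, optimizing a rational linear function of the tensions over $P^{(1)}$, and deciding whether $P^{(1)}=\emptyset$ can each be done in time $(nT)^{O(\log T)}$ times a polynomial in the input size.*

*Proof.* We start with separation, and may assume that $\ell\le x\le u$. Let $e_a$ and $e_v$ denote unit vectors.

Fix $\kappa\in\{1,\dots,T-1\}$. Each arc $a=(i,j)$ gives rise to four *$\kappa$-steps*:

- two steps from $i$ to $j$, with the vectors $\kappa e_a$ and $(\kappa-T)e_a$;
- two steps from $j$ to $i$, with the vectors $-\kappa e_a$ and $(T-\kappa)e_a$.

A step with vector $g$ has *label* $b(g)$ and *cost* $s(g,x)\ge0$. The vectors along a walk of $\kappa$-steps from $v$ to $w$ add up to a vector whose net inflow is congruent to $\kappa(e_w-e_v)$.

For each quadruple $(v,w,\kappa,\rho)$, compute a cheapest walk of $\kappa$-steps from $v$ to $w$ with total label congruent to $\rho$, if there is one. This is a shortest path problem on $V\times\mathbb Z_T$.

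Let $K=1+4\log_2T$. Enumerate all lists of at most $3K$ quadruples for which the walks exist and
$$\sum\kappa(e_w-e_v)\equiv0\pmod T .$$
There are $(nT)^{O(\log T)}$ such lists. For each of them, let $f$ be the sum of the vectors of all steps of its walks. Let $\beta$ be their total label and $c$ their total cost. Then $f$ is a flow modulo $T$. Output its flow cut if $c<[\beta]_T$.

Every cut that is output is violated. Indeed, $b$ is subadditive, so $b(f)\le\beta$ and
$$f^{\mathsf T}x=\beta-c>T\lfloor\beta/T\rfloor\ge T\lfloor b(f)/T\rfloor .$$

Conversely, let $x\notin P^{(1)}$, and let $f^*$ be the flow of Theorem 3. Its support is a circuit, or a subdivision of a multigraph with minimum degree at least three and at most $3K$ edges. In either case it splits into at most $3K$ paths, possibly closed, whose inner events have degree two in the support.

Along such a path, the values of $f^*$, taken with sign in the direction of the path, are congruent to one $\kappa$. As $f^*$ is reduced, the path is a walk of $\kappa$-steps. The paths thus define one of our lists. For this list, $[\beta]_T=r(f^*)$ and $c\le s(f^*,x)<r(f^*)$, so a cut is output.

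By Lemma 1, the tension vectors of $P^{(1)}$ form a polytope described by inequalities of polynomial encoding length. The statements on optimization and emptiness now follow from the equivalence of separation and optimization [10]. □

**Corollary 2.** *For every fixed $T$, these three problems are solvable in polynomial time. If $T$ is written in unary, they are solvable in quasi-polynomial time. In particular, they are not strongly NP-hard unless all of NP is solvable in quasi-polynomial time.*

*Remark 1.* Theorem 5 remains true if the bounds $0\le\pi_i\le T-1$ are kept in the relaxation. As in [16, Remark 2.6], add an event $o$ and arcs $(o,i)$ with bounds $[0,T-1]$ for all $i\in V$. The unimodular substitution
$$\pi_i'=\pi_i-\pi_o+Tp_{(o,i)},\qquad p'_{(i,j)}=p_{(i,j)}+p_{(o,i)}-p_{(o,j)}$$
turns (1) for the enlarged graph into the product of the bounded relaxation and a linear space. So the two first closures correspond to each other.

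## 6 Hard PESP Instances

We now show that the exponent in Theorem 5 has to grow with $T$, under standard assumptions.

In the *partitioned subgraph problem*, we are given a pattern graph $H$ and a graph $G$ whose vertices are partitioned into classes $V_u$, $u\in V(H)$. We have to select one vertex from each class such that the vertices selected from $V_u$ and $V_{u'}$ are adjacent whenever $uu'$ is an edge of $H$. The problem contains Multicolored Clique, so it is W[1]-hard with respect to the number of edges of $H$; see [18].

**Theorem 6.** *Given an instance of the partitioned subgraph problem whose pattern has $k$ edges, one can construct, in time $2^{O(k)}$ times a polynomial in its size, two PESP instances with period time $T=2^{O(k)}$:*

1. *an instance with all spans equal to one, together with a tension vector $x^*$ of $P$, such that $x^*\notin P^{(1)}$ if and only if the answer is yes;*
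2. *an infeasible instance such that $P^{(1)}=\emptyset$ if and only if the answer is yes.*

*All numerators and denominators that occur are bounded by a polynomial in $T$.*

The proof takes the next three subsections.

### 6.1 A Network with a Gap

We may assume that $H$ has no isolated vertices, and that $G$ has edges only between classes that are adjacent in $H$. Subdividing all edges of both graphs doubles $k$ and makes $H$ bipartite. The class of a subdivision vertex of $H$ consists of the corresponding subdivision vertices of $G$.

So assume that $H$ is bipartite, with $k\ge2$ edges and $h\le2k$ vertices. Number its edges $1,\dots,k$. Each edge of $G$ inherits one of these numbers as its *color*, and each vertex of $G$ is a *left* or a *right* vertex.

Let $T=k^32^k+1$, and take $B$ and the $\alpha_i$ from (3). Define $\Delta$, $\eta$ and $\omega$ by
$$\Delta=\frac1{T^2},\qquad\eta=\frac2{T^3},\qquad\omega(T-k)=\frac BT-\eta(Th-2k)-\Delta .$$
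Since $T\ge2h+2$ and $B>T/2$, we have $0<\omega<1$.

We build a digraph $D_0$ on $V(G)\cup\{\sigma,\tau\}$, in which each arc $e$ has a label $\beta_e$ and a cost $c_e$.

| Arc | Label | Cost |
|---|---|---|
| *item arc* $(v,w)$ for each edge $vw$ of color $i$, $v$ left | $\alpha_i$ | $(1-\frac1T)\alpha_i$ |
| *vertex arc* $(v,\sigma)$ for each left vertex $v$ | $0$ | $\eta$ |
| *vertex arc* $(\tau,w)$ for each right vertex $w$ | $0$ | $\eta$ |
| *gate arc* $(\sigma,\tau)$ | $0$ | $\omega$ |

All costs lie strictly between $0$ and $T$ and are multiples of $1/(T^3(T-k))$. For a flow $f$ modulo $T$ on $D_0$ with entries in $\{0,\dots,T-1\}$, define
$$d(f)=c^{\mathsf T}f-[\beta^{\mathsf T}f]_T .$$

**Lemma 4.** *If the answer is yes, then $d(f)=-\Delta$ for some such $f$. Otherwise $d(f)\ge\Delta$ for every nonzero such $f$.*

*Proof.* The vertex arcs and the gate arc form a tree. Hence a nonzero $f$ uses an item arc, and $\Lambda=\beta^{\mathsf T}f$ is positive.

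*Case "$\Lambda\ge T$".* Here $c^{\mathsf T}f\ge(1-\frac1T)\Lambda$. If $\Lambda<2T$, then $d(f)\ge T-\Lambda/T\ge1$. Otherwise $d(f)\ge(2T-2)-(T-1)\ge1$.

In the other cases, Lemma 3 shows that the total flow $j$ on the item arcs is at most $k$. Let $j_v$ be the flow on the item arcs at a vertex $v$ of $G$, and let $t$ be the number of vertices with $j_v>0$. By the flow conditions, the vertex arcs of these $t$ vertices carry $T-j_v$, the other vertex arcs carry nothing, and the gate arc carries $T-j$. Conversely, any nonnegative integer values on the item arcs with $1\le j\le k$ extend in this way to a flow modulo $T$. We obtain
$$d(f)=-\frac\Lambda T+\eta(Tt-2j)+\omega(T-j). \tag{4}$$

*Case "$\Lambda\le B-1$".* Dropping the nonnegative middle term of (4) gives
$$d(f)\ge-\frac{B-1}T+\omega(T-k)\ge\frac1T-(2h+1)\Delta\ge\Delta .$$

*Case "$B\le\Lambda\le T-1$".* By Lemma 3, $\Lambda=B$, and $f$ sends one unit along exactly one edge of each color. Then (4) becomes
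$$d(f)=\big(2(t-h)-1\big)\Delta .$$
The chosen edges meet every class, so $t\ge h$. They can be chosen with $t=h$ if and only if the answer is yes. □

### 6.2 Instances with Unit Spans

A flow cut may use an arc with either sign, whereas Lemma 4 speaks only of nonnegative flows. Long paths make the negative sign useless.

Let $L=2T^5$. Replace each arc $e$ of $D_0$ by a directed path of $L$ arcs. The first arc of the path has upper bound $\beta_e$, and the others have upper bound $0$. For each arc $a$ of the path, put
$$\ell_a=u_a-1,\qquad\theta_a=\frac{c_e}L,\qquad x_a^*=u_a-\theta_a .$$
Note that $0<\theta_a<T/L\le\frac12$.

**Lemma 5.** *We have $x^*\notin P^{(1)}$ if and only if the answer is yes.*

*Proof.* A flow $f$ as in Lemma 4 gives a nonnegative flow $\hat f$ that takes the value $f_e$ along the path of $e$. It satisfies $s(\hat f,x^*)-r(\hat f)=d(f)$. So if the answer is yes, then $x^*$ violates a flow cut.

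Now let the answer be no, and suppose that $x^*$ violates the cut of a reduced flow $g$. Along each path the entries of $g$ are congruent. Their remainders define a nonzero flow $f$ on $D_0$. Let $R$ be the set of arcs with $g_a<0$. Then $g_a=\hat f_a-T$ on $R$, and $g_a=\hat f_a$ elsewhere. With $M=\sum_{a\in R}|g_a|$, a direct computation gives
$$b(g)\equiv b(\hat f)+M\pmod T,\qquad s(g,x^*)=s(\hat f,x^*)+M-T\sum_{a\in R}\theta_a .$$
The congruence implies $r(g)\le r(\hat f)+M$.

Each arc of $R$ contributes at least $\frac12$ to $s(g,x^*)<T$, so $|R|<2T$. Therefore
$$s(g,x^*)-r(g)\ \ge\ d(f)-T\sum_{a\in R}\theta_a\ \ge\ \Delta-\frac{2T^3}L\ =\ 0,$$
a contradiction. □

This proves the first part of Theorem 6.

### 6.3 Prescribing a Point of the First Closure

To pass from membership to emptiness, we add arcs that force the tensions $x^*$ in the first closure, but do not cut them off. Call an arc of span one a *unit arc*, and call $y_a=x_a-\ell_a$ its *value*. Throughout this subsection, $T\ge3$.

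**Links.** Let $a=(v_1,v_2)$ and $a'=(v_2,v_3)$ be unit arcs with $v_1\ne v_3$. Their *link* is an arc $c=(v_1,v_3)$ with bounds
$$[\ell_a+\ell_{a'}+2,\ \ell_a+\ell_{a'}+T].$$
Up to reversing one spoke and shifting bounds, this is the triangle of the wheel instances of [14], and the cuts below are its reversed-arc cuts.

Write $z=x_c-\ell_a-\ell_{a'}$. The flows $(T-1,-1,1)$ and $(1,1-T,-1)$ on $(a,a',c)$ have the flow cuts
$$(T-1)y_a-y_{a'}+z\le T,\qquad y_a-(T-1)y_{a'}-z\le-T .$$
Their sum yields $y_a\le y_{a'}$. Exchanging the roles of $a$ and $a'$ yields the reverse inequality. Thus
$$y_a=y_{a'}\quad\text{on }P^{(1)}. \tag{5}$$

**Lemma 6.** *Extend an instance by a new event, a new unit arc, and the link between this arc and an old unit arc that precedes or follows it. Let $x$ be in the old first closure, and let the old arc have value $y$. Give the new unit arc the value $y$, and give the link $z=T-(T-2)y$. Then the extended vector is in the new first closure.*

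*Proof.* If $a$ is old and $v_3$ is new, put
$$\pi_{v_3}=\pi_{v_2}+\ell_{a'}+y,\qquad p_{a'}=0,\qquad p_c=p_a+1-y .$$
If $a'$ is old and $v_1$ is new, put
$$\pi_{v_1}=\pi_{v_2}-\ell_a-y,\qquad p_a=0,\qquad p_c=p_{a'}+1-y .$$
In both cases we obtain the stated tensions, and $0\le y\le1$ implies $2\le z\le T$. As $y$ is an affine function of the old variables with integer coefficients, we have defined an affine map with integer coefficients from the old relaxation into the new one. Every Chvátal inequality of the new relaxation pulls back to an inequality that is valid for the old first closure. □

**Proposition 1.** *Consider an instance with $T\ge3$ in which all arcs are unit arcs. Let $x^*$ be a tension vector whose values lie in $\{\frac1N,\dots,\frac{N-1}N\}$, where $N\ge2$. In time polynomial in $|I|$, $T$ and $N$, one can extend the instance to an infeasible one whose first closure is nonempty if and only if $x^*$ lies in the first closure of the original instance.*

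*Proof.* We add two kinds of gadgets.

*Adders.* For $t=1,\dots,N-1$, add a triangle on three new events, with consecutive arcs $a_t$, $a_t'$ and an arc $c_t$ from the tail of $a_t$ to the head of $a_t'$. All these arcs have bounds $[0,1]$, except that $c_{N-1}$ has bounds $[1,1]$. Since $T\ge3$, the two cycle inequalities of the triangle give
$$x_{a_t}+x_{a_t'}=x_{c_t}\quad\text{on }P^{(1)}. \tag{6}$$

*Wires.* A *wire* from a unit arc $e$ to a unit arc $e'$ consists of a directed path from the head of $e$ to the tail of $e'$ through $4TN$ new events, whose arcs have bounds $[0,1]$. In addition, it has a link for every two consecutive arcs of the walk formed by $e$, the path, and $e'$. By (5), the wire forces $y_e=y_{e'}$ on $P^{(1)}$.

We put a wire

- from $a_1$ to $a_t'$, for every $t$;
- from $c_t$ to $a_{t+1}$, for every $t\le N-2$;
- from every original arc to $a_t$, where $t/N$ is its value under $x^*$.

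Consider a point of the new first closure. By (6) and the wires, $x_{a_t}=t\,x_{a_1}$ for all $t$, and the last adder gives $Nx_{a_1}=1$. In particular, there is no integer point. Moreover, the original arcs have the tensions $x^*$. Every flow cut of the original instance is a flow cut of the new one, so $x^*$ lies in the original first closure.

Conversely, assume that $x^*$ lies in the original first closure. Extend it to a vector $\hat x$ as follows. The $t$-th adder receives the tensions $(\frac tN,\frac1N,\frac{t+1}N)$. Both ends of each wire then have the same value $y\in[\frac1N,1-\frac1N]$. All unit arcs of the wire receive this value, and all its links receive $z=T-(T-2)y$. Thus every arc of a wire has distance at least $\frac1N$ from both of its bounds.

Suppose that $\hat x$ violates the cut of a flow $f$. Since $s(f,\hat x)<T$, the support of $f$ contains fewer than $TN$ wire arcs. It therefore touches fewer than $2TN$ of the new events of any wire. Group the new events of each wire into $2TN$ pairs of consecutive events. One pair is untouched, and we delete it together with its incident arcs. Call the remaining instance $I'$. Then $f$ is a flow of $I'$, and its cut is still violated.

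Let $I_0$ be the disjoint union of the original instance and the adders. The tensions of each adder are a convex combination of the feasible integer tensions $(0,0,0)$, $(1,0,1)$ and $(0,1,1)$, where the last adder uses only the latter two. By Theorem 3 it suffices to check connected supports, so the restriction of $\hat x$ to $I_0$ lies in the first closure of $I_0$.

In $I'$, each wire has fallen into two separate pieces, one attached to each of its end arcs. Hence $I'$ arises from $I_0$ by repeated extensions as in Lemma 6, and $\hat x$ has precisely the tensions prescribed there. So the restriction of $\hat x$ to $I'$ lies in the first closure of $I'$. This contradicts the choice of $f$. □

Applying Proposition 1 to the instance of Lemma 5, with $N=LT^3(T-k)$, proves the second part of Theorem 6. □

### 6.4 Consequences

**Theorem 7.** *Consider the problems of deciding whether a given rational point lies outside $P^{(1)}$, and whether $P^{(1)}=\emptyset$.*

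1. *Both are W[1]-hard with respect to $T$. In particular, neither has a pseudo-polynomial algorithm unless FPT = W[1].*
2. *If one of them can be solved in time $(T\cdot\text{input size})^{O((\log T)^{1-\varepsilon})}$ for some $0<\varepsilon<1$, then 3-SAT with $c$ clauses can be solved in time $2^{O(c^{1-\varepsilon/3})}$.*

*Proof.* The first statement is immediate from Theorem 6. For the second, we encode a formula by a sparse pattern. This idea is due to Marx [18], and routing networks were used for it in [4].

By repeating literals and clauses, assume that there are exactly $m^2$ clauses with three literals each, where $m=\lceil\sqrt c\,\rceil$. Divide them into $m$ blocks of $m$ clauses, so that each block has $3m$ occurrences of variables.

Take Batcher's sorting network on $m$ lines, which has $O(m\log^2m)$ comparators. Let each comparator merge two blocks and split the result into a smaller and a larger half. Then the network sorts the contents of the blocks [13, Section 5.3.4]. Run it on the occurrences, ordered by the index of their variable.

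The vertices of $H$ are the inputs, the comparators and the outputs. Join two of them if they are consecutive on a line, or if they are neighboring outputs. At most $6m$ occurrences pass through each vertex $u$. Let $V_u$ be the set of truth assignments to their variables. At an input, keep only the assignments that satisfy its clauses. For each edge $uu'$ of $H$, join two assignments in $V_u$ and $V_{u'}$ if they agree on their common variables.

The vertices of $H$ that see a given variable form a connected subgraph. Indeed, each of its occurrences travels from an input to an output, and the outputs that are reached are consecutive. Hence the answer is yes if and only if the formula is satisfiable.

Here $k=O(m\log^2m)$, and $G$ has size $2^{O(m)}$. By Theorem 6, both $T$ and the size of the resulting input are $2^{O(m\log^2m)}$. The assumed algorithm thus decides satisfiability in time
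$$2^{O((m\log^2m)^{2-\varepsilon})}\le2^{O(c^{1-\varepsilon/3})}. \qquad\square$$

The hypothesis that 3-SAT has no such algorithm, for any $\varepsilon>0$, is a weakening of the Exponential Time Hypothesis of [12]; see [19] for a recent discussion. None of our statements relies on the Exponential Time Hypothesis itself.

## 7 Conclusions

We determined, up to a constant factor, how many circuits a cut of the first Chvátal closure of the pure integer PESP can need. The number is logarithmic in the period time and independent of the network.

The same logarithm governs the complexity of the closure. It is tractable for every fixed period time, and quasi-polynomial for unary period times. But unless FPT = W[1], it has no pseudo-polynomial separation algorithm, unlike the cycle inequalities, the change-cycle inequalities of Nachtigall [20], and the flip inequalities.

Our algorithm is not meant for practical period times, and we have not performed computations. Restricted to short lists of walks, it gives a hierarchy of pseudo-polynomial separation routines, and it would be interesting to see how many levels matter on real networks. On the theoretical side, the constant in Corollary 1 remains open between one and four.
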